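# Characterizing language identification by the uniqueness of numberings

Claude

*Autonomous unpublished manuscript*

## Abstract

If a computable family of r.e. languages is identifiable in the limit from positive data, then any two of its computable numberings can be translated into each other in the limit. Stephan asked whether this property characterizes identifiability. Ambos-Spies, Badaev, and Goncharov showed that it does not.

We prove that it does once numberings may consult an oracle. There is a single arithmetical oracle $G$ such that a computable family is identifiable by an ordinary machine if and only if all its $G$-computable numberings are $G'$-equivalent. Finite identification corresponds in the same way to $G$-equivalence. We also obtain characterizations for arbitrary collections of r.e. languages. No oracle comparable with the halting problem can replace $G$.

Without an oracle, even the strongest form of uniqueness gives no learnability. Some family has only one computable numbering, up to recursive equivalence, and yet contains a copy of the collection of all r.e. languages. This follows from a structure theorem: every principal filter of a Rogers semilattice is itself isomorphic to a Rogers semilattice.

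## 1 Introduction

In Gold's model of learning [11], a machine receives the elements of a language one at a time and responds with grammars. It identifies the language if its responses settle on a correct grammar. A basic aim of the theory is to describe the identifiable collections of languages without referring to learners.

Numberings have long served this aim. A numbering of a collection is a list of its members, possibly with repetitions. It is computable if the members can be enumerated uniformly from their positions. Freivalds, Kinber, and Wiehagen [9] characterized function identification by the existence of a 1–1 computable numbering with a discrimination function. Jain and Sharma [14] found a counterpart for languages, the effectively subdiscrete numberings.

These theorems ask for one specially built numbering, together with an auxiliary function extracted from a learner. It is natural to ask whether identifiability can instead be read off from the way the numberings of a collection relate to one another.

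There is an attractive candidate. A learner gives each language a name that can be found in the limit from any enumeration of it. It therefore translates any numbering into any other in the limit. Stephan asked whether, conversely, such translations yield a learner. Ambos-Spies, Badaev, and Goncharov [1] proved the first implication and refuted the converse with two examples. In one, all computable numberings are recursively equivalent, but the family is not identifiable. In the other, they are equivalent in the limit, but the family is not even behaviourally correctly identifiable.

We establish the following.

(a) *The proposed characterization is true relative to a suitable oracle.* A computable family is identifiable exactly when its numbering is unique in the limit relative to every oracle. One fixed oracle suffices for all families, and the resulting learner uses no oracle. Finite identification corresponds to uniqueness without the limit (Theorem 1). Theorem 2 treats collections that have no computable numbering.

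(b) *Without an oracle, uniqueness is compatible with the hardest learning problem.* For a suitable r.e. set $U$, some family with a unique computable numbering contains $A\oplus U$ for every r.e. set $A$. No learner identifies this family, computable or not. More generally, any computable numbering can be turned into the least numbering of a new family without changing the degrees above it (Theorem 3).

(c) *The oracle in (a) must be incomparable with the halting problem.* A single unidentifiable family has a unique numbering in the limit relative to all oracles below, and all oracles above, the halting problem (Theorem 4).

The closest earlier work is [1]. Selivanov [19] showed that a family of functions can have a unique numbering without being effectively discrete, and Kummer [16] related uniqueness for functions to co-learning. Goncharov and Badaev [12] constructed an infinite family with a unique numbering and a least member under inclusion. By (b), a family with a unique numbering can contain the whole lattice of r.e. sets. For other characterizations of identification from text, see [2, 4, 7], and for learning in 1–1 numberings, see [15].

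Our proof of (a) combines locking sequences [5] with the method of generic copies of Ash, Knight, Manasse, and Slaman [3] and Chisholm [6]. In (b) and (c), a set is changed only after a competing numbering has committed itself. This idea goes back to [19], and its use on a tree of strategies is familiar from computable categoricity [8].

Sections 2 and 3 fix notation and recall the required facts. Sections 4, 5, and 6 prove (a), (b), and (c), respectively.

## 2 Notation

We follow [18] for recursion theory. The set of natural numbers is $N$, and $\subset$ denotes proper inclusion. We use a recursive coding $\langle\cdot,\ldots,\cdot\rangle$ of tuples, with first projection $\pi_1$. Let
$$A\oplus B=\{2x\mid x\in A\}\cup\{2x+1\mid x\in B\}.$$

An oracle $X$ is a set or a total function. Its jump is $X'$, and $K=\emptyset'$. The $e$-th partial $X$-recursive function is $\varphi_e^X$, and its domain is $W_e^X$. We call $e$ an *$X$-grammar* for $W_e^X$ and a *grammar* for $W_e=W_e^\emptyset$. The collection of all r.e. languages is $\mathcal E$.

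An *$X$-numbering* of $\mathcal L$ is a sequence $\mu=(\mu_n)_{n\in N}$ with range $\mathcal L$ such that $\{\langle n,x\rangle\mid x\in\mu_n\}$ is r.e. in $X$. For $X=\emptyset$ we speak of a *computable numbering*, and call its range a *computable family*. The $e$-th computable numbering is given by $\eta^e_n=\{x\mid\langle n,x\rangle\in W_e\}$. We write $\mu_{n,s}$ for the finite part of $\mu_n$ enumerated in $s$ steps. The *join* of two numberings lists one at the even positions and the other at the odd positions.

We write $\mu\le_Y\nu$ if there is a total $Y$-recursive $f$ with $\mu_n=\nu_{f(n)}$ for all $n$. The numberings are *$Y$-equivalent* if also $\nu\le_Y\mu$. When $Y=\emptyset$ we omit it. The *Rogers semilattice* $R(\mathcal L)$ consists of the equivalence classes, or *degrees*, of computable numberings of $\mathcal L$, ordered by $\le$.

## 3 Preliminaries

A *text* $T$ is an infinite sequence over $N\cup\{\#\}$. Its initial segment of length $m$ is $T[m]$. The *content* of a sequence is the set of numbers occurring in it, and $T$ is *for* $L$ if its content is $L$. A *learning machine* $\mathbf M$ is a total recursive map from finite sequences to $N\cup\{?\}$. Learning machines never have oracles in this paper.

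**Definition 1** [11, 17] Let $\mathcal L\subseteq\mathcal E$.

(a) $\mathcal L\in\mathbf{TxtEx}$ if some machine, on every text for every $L\in\mathcal L$, converges to a grammar for $L$. We then say that the machine *identifies* $\mathcal L$.

(b) $\mathcal L\in\mathbf{TxtFin}$ if some machine, on every such text, eventually outputs a number, and the first number it outputs is a grammar for $L$.

(c) $\mathcal L\in\mathbf{TxtBc}$ if for some machine, on every such text, all but finitely many outputs are grammars for $L$.

**Definition 2** [2, 10]

(a) A sequence $\sigma$ is *stabilizing* for $\mathbf M$ on $L$ if its content lies in $L$ and $\mathbf M(\tau)=\mathbf M(\sigma)$ for every extension $\tau$ with content in $L$.

(b) A finite set $D\subseteq L$ is a *tell-tale* for $L$ in $\mathcal L$ if no $L'\in\mathcal L$ satisfies $D\subseteq L'\subset L$.

We use the following known results.

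**Lemma 1**

(a) [5] *If $\mathbf M$ identifies $L$, then it has a stabilizing sequence on $L$. Its output on any such sequence is a grammar for $L$.*

(b) [5, 10] *Every $\mathcal L\in\mathbf{TxtEx}$ is identified by a machine whose final grammar for each $L\in\mathcal L$ does not depend on the text.*

(c) [10] *Every $\mathcal L\in\mathbf{TxtEx}$ is contained in a computable family in $\mathbf{TxtEx}$.*

(d) [2, 17] *If some learner, computable or not, succeeds on $\mathcal L$ in the sense of Definition 1(a) or 1(c), then every member of $\mathcal L$ has a tell-tale in $\mathcal L$.*

## 4 A Characterization of TxtEx

**Definition 3** Let $\mathcal L$ be a computable family.

(a) $\mathcal L\in\mathbf{Uniq}[X]$ if any two $X$-numberings of $\mathcal L$ are $X$-equivalent.

(b) $\mathcal L\in\mathbf{Lim}[X]$ if any two $X$-numberings of $\mathcal L$ are $X'$-equivalent.

We shall use the following observation several times. Give the members of $\mathcal L$ distinct numbers as *names*. Suppose that, for each $X$-numbering $\mu$ of $\mathcal L$, the name of $\mu_n$ is an $X'$-recursive function of $n$. Then $\mathcal L\in\mathbf{Lim}[X]$, since we can translate by searching for a position with the same name.

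**Theorem 1** *There is an oracle $G\le_T\emptyset'''$ such that, for every computable family $\mathcal L$,*

(a) $\mathcal L\in\mathbf{TxtEx}\iff\mathcal L\in\mathbf{Lim}[G]\iff(\forall X)[\mathcal L\in\mathbf{Lim}[X]]$;

(b) $\mathcal L\in\mathbf{TxtFin}\iff\mathcal L\in\mathbf{Uniq}[G]\iff(\forall X)[\mathcal L\in\mathbf{Uniq}[X]]$.

A translator has several advantages over a learner. It has an oracle, it is given a position in a fixed numbering, and it need work only for that numbering. The next lemma builds an oracle for which these advantages are of no use.

**Lemma 2** *Let countably many pairs $(k,\mathcal L)$ be given, each with $\mathcal L\subseteq\operatorname{range}(\eta^k)$. There are an oracle $G$ and, for every $k$, a $G$-numbering $\mu^k$ of $\operatorname{range}(\eta^k)$ such that the following hold for each given pair.*

(a) *If a partial $G'$-recursive function maps every $n$ with $\mu^k_n\in\mathcal L$ to a grammar for $\mu^k_n$, then $\mathcal L\in\mathbf{TxtEx}$.*

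(b) *If a partial $G$-recursive function does so, then $\mathcal L\in\mathbf{TxtFin}$.*

*If the pairs are $(k,\operatorname{range}(\eta^k))$ for $k\in N$, we may take $G\le_T\emptyset'''$.*

PROOF. The oracle is an array $G:N^2\to N\cup\{\#\}$. Its *line* $r$ is the text $G(r,0),G(r,1),\ldots$. Let $\mu^k_n$ be the content of line $\langle k,n\rangle$.

A *condition* specifies, for finitely many lines $r=\langle k,n\rangle$, an index $i_r$ and a finite sequence $\sigma_r$ with content in $\eta^k_{i_r}$. The language $\eta^k_{i_r}$ is the *target* of the line. The set of conditions is r.e. An *extension* of a condition keeps its indices, may lengthen its sequences, and may add lines. Only the sequences are written into $G$.

We write $\varphi_e^p(n,s)=y$ if this computation halts with output $y$ and consults only entries specified by the condition $p$. Say that $p$ *fixes $y$ for $(e,n)$* if there is an $s$ such that $\varphi_e^p(n,s)=y$ and no extension $q$ of $p$ has $\varphi_e^q(n,s')\!\downarrow\,\ne y$ for any $s'\ge s$. This property passes to extensions.

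Consider the following countably many sets of conditions.

1. For each $r,x$: the conditions containing line $r$ such that $|\sigma_r|\ge x$ and, if $x$ belongs to the target, $x$ occurs in $\sigma_r$. Also, for each $k,i$: the conditions in which some line $\langle k,n\rangle$ has index $i$.

2. For each $e,n,s$: the conditions $p$ such that one of the following holds.
   - No extension of $p$ makes $\varphi_e(n,s)$ converge.
   - $\varphi_e^p(n,s)$ converges, and $p$ fixes its value for $(e,n)$.
   - For some $s'>s$, the computations $\varphi_e^p(n,s)$ and $\varphi_e^p(n,s')$ converge to different values.

3. For each given $(k,\mathcal L)$ and each $e$: the conditions $p$ having a line $\langle k,n\rangle$ with target $L\in\mathcal L$ such that either no extension of $p$ fixes a value for $(e,n)$, or $p$ fixes for $(e,n)$ a value $y$ with $W_y\ne L$.

4. For each given $(k,\mathcal L)$ and each $e$: the conditions $p$ having a line $\langle k,n\rangle$ with target $L\in\mathcal L$ such that either no extension of $p$ makes $\varphi_e(n,0)$ converge, or $\varphi_e^p(n,0)=y$ with $W_y\ne L$.

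Starting with the empty condition, visit these sets in turn. Pass to an extension in the current set whenever there is one. The resulting chain meets every listed set that is *dense*, meaning that every condition has an extension in it.

The sets in item 1 are dense. Thus the chain determines a total array $G$, each line is a text for its target, and $\mu^k$ has the same range as $\eta^k$.

The sets in item 2 are dense by the definition of fixing. Suppose that $\varphi_e^G$ is total. Then
$$\lim_s\varphi_e^G(n,s)=y\iff\text{some condition in the chain fixes $y$ for $(e,n)$}.\tag{1}$$
For the forward implication, use item 2 with an $s$ beyond the point of convergence. The reverse implication holds because each computation uses finitely many entries.

**Claim 1** *If $\mathcal L\notin\mathbf{TxtEx}$, then the sets in item 3 for $(k,\mathcal L)$ are dense.*

PROOF. Suppose that $p$ has no extension in the set for $e$. Choose $n$ so that line $r=\langle k,n\rangle$ does not occur in $p$.

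A *candidate* is a tuple $(q,\sigma,s,y)$ such that $q$ is an extension of $p$ without line $r$, and $\varphi_e(n,s)$ converges to $y$ using the entries of $q$ together with $\sigma$ on line $r$. The set of candidates is r.e.

Call this candidate *stable on $L$* if $\operatorname{content}(\sigma)\subseteq L$ and there is no candidate $(q',\sigma',s',y')$ such that
$$q'\text{ extends }q,\quad \sigma'\text{ extends }\sigma,\quad \operatorname{content}(\sigma')\subseteq L,\quad s'\ge s,\quad y'\ne y.$$

Let $L\in\mathcal L$. Add line $r$ to $p$, with target $L$ and the empty sequence. The result is not in the set in item 3, so some extension of it fixes a value for $(e,n)$. Hence some candidate is stable on $L$.

Conversely, let $(q,\sigma,s,y)$ be stable on $L$. Adding line $r$ to $q$, with target $L$ and sequence $\sigma$, gives an extension of $p$ that fixes $y$. This extension is not in the set either, so $W_y=L$.

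Define $\mathbf M(T[m])$ as follows. Enumerate candidates for $m$ steps. Using only these, find the first that appears stable on $\operatorname{content}(T[m])$, and output its last component. Output $?$ if there is none.

On a text for $L$, the first stable candidate eventually appears stable forever. Each earlier candidate either has content outside $L$ or is eventually refuted forever. So $\mathbf M$ identifies $\mathcal L$, a contradiction. □

**Claim 2** *If $\mathcal L\notin\mathbf{TxtFin}$, then the sets in item 4 for $(k,\mathcal L)$ are dense.*

PROOF. Suppose that $p$ has no extension in the set for $e$, and define candidates as above. For each $L\in\mathcal L$ there is a candidate $(q,\sigma,0,y)$ with $\operatorname{content}(\sigma)\subseteq L$, and every such candidate has $W_y=L$. A machine can wait until it finds one and then output $y$. Thus $\mathcal L\in\mathbf{TxtFin}$. □

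Let $f$ be a function as in (a). On its domain, $f(n)=\lim_s\varphi_e^G(n,s)$ for some $e$ with $\varphi_e^G$ total. If $\mathcal L\notin\mathbf{TxtEx}$, the chain meets the corresponding set in item 3. By (1), there is then an $n$ with $\mu^k_n\in\mathcal L$ for which the limit is undefined or incorrect. This proves (a). Part (b) follows in the same way from Claim 2.

Finally, for the pairs $(k,\operatorname{range}(\eta^k))$, all the listed sets are uniformly recursive in $\emptyset''$, since fixing a value is a $\Sigma^0_2$ property. Thus $\emptyset'''$ decides whether the required extensions exist, and computes the chain. ∎

PROOF OF THEOREM 1. Take $G$ from the last sentence of Lemma 2.

Suppose $\mathcal L\in\mathbf{TxtEx}$. Name each member by the final grammar of a machine as in Lemma 1(b). For an $X$-numbering $\mu$, the oracle $X$ uniformly computes a text for $\mu_n$, and $X'$ finds the machine's limit on that text. Hence $\mathcal L\in\mathbf{Lim}[X]$. For $X=\emptyset$ this implication is in [1].

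Suppose that $\mathbf M$ witnesses $\mathcal L\in\mathbf{TxtFin}$, and let $\mu,\nu$ be $X$-numberings of $\mathcal L$. Run $\mathbf M$ on a text for $\mu_n$ until it first outputs a number, say on $\sigma$. Every member of $\mathcal L$ containing $\operatorname{content}(\sigma)$ has a text beginning with $\sigma$, and so equals $\mu_n$. Searching for such a member in $\nu$ shows that $\mu\le_X\nu$.

For the converses, let $\mathcal L=\operatorname{range}(\eta^k)$. If $\mathcal L\in\mathbf{Lim}[G]$, then $\mu^k\le_{G'}\eta^k$. Positions in $\eta^k$ translate recursively into grammars, so Lemma 2(a) gives $\mathcal L\in\mathbf{TxtEx}$. If $\mathcal L\in\mathbf{Uniq}[G]$, use Lemma 2(b). ∎

*Remark.* Numberings with repetitions are essential. The family consisting of $N$ and all finite sets is not identifiable. Yet any two of its 1–1 $X$-numberings are $X'$-equivalent: treat the single position of $N$ separately, and use $X'$ to find the finite set at every other position.

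We now drop the assumption that $\mathcal L$ has a computable numbering.

**Theorem 2** *Let $G$ be as in Theorem 1. For every $\mathcal L\subseteq\mathcal E$ the following are equivalent.*

(a) $\mathcal L\in\mathbf{TxtEx}$.

(b) *$\mathcal L$ is contained in a computable family in $\mathbf{Lim}[G]$.*

(c) *For every $X$, some partial $X'$-recursive function maps each $X$-grammar for a member of $\mathcal L$ to an ordinary grammar for the same language.*

PROOF. Parts (a) and (b) are equivalent by Theorem 1 and Lemma 1(c). To derive (c) from (a), take the limit of a learner on an $X$-recursive text for $W_e^X$.

Assume (c). Apply Lemma 2 to the single pair $(k,\mathcal L)$, where $\eta^k_i=W_i$ for all $i$, and call the resulting oracle $X$. An $X$-grammar for $\mu^k_n$ can be computed from $n$. So (c) supplies the function required in Lemma 2(a). ∎

Thus the identifiable collections are exactly those for which oracle calls can always be removed from grammars in the limit.

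## 5 Uniqueness without an Oracle

### 5.1 Making a Numbering Least

**Theorem 3** *Let $\nu$ be a computable numbering of a family $\mathcal A$. There are an r.e. set $U$ and a computable family $\mathcal L$ such that*

(a) *$A\oplus U\in\mathcal L$ for every $A\in\mathcal A$;*

(b) *$R(\mathcal L)$ is isomorphic to the principal filter $\{\mathbf d\in R(\mathcal A)\mid\mathbf d\ge\deg(\nu)\}$.*

PROOF. We create infinitely many *rows*, numbered $0,1,2,\ldots$ in order of creation. Row $j$ has a fixed *label* $a(j)\in N$. It also has a *height*, which starts at $0$ and never decreases. Let $h(j)\le\infty$ be its limit. Put
$$V_j=\{\langle i,t\rangle\mid i=j\ \text{ or }\ t<\min(h(i),h(j))\},\qquad U=\{\langle i,t\rangle\mid t<h(i)\},$$
$$\lambda_j=\nu_{a(j)}\oplus V_j,\qquad \mathcal L=\operatorname{range}(\lambda).$$

The construction will be effective, so $U$ is r.e. and $\lambda$ is a computable numbering. Let $\lambda_{j,s}$ consist of the elements up to $s$ obtained from $\nu_{a(j),s}$ and the heights at the start of stage $s$. It is empty if row $j$ does not yet exist.

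Write $[i,t]$ for $2\langle i,t\rangle+1$. Then $[j,t]\in\lambda_j$ for every $t$. If $h(j)=\infty$, then $V_j=U$. Moreover,
$$[i,t]\in\lambda_j\ \text{ and }\ i\ne j\quad\Longrightarrow\quad t<h(i)\ \text{ and }\ t<h(j).\tag{2}$$

The idea is as follows. Let $\eta$ be another numbering of $\mathcal L$. Suppose that $\eta_n$ displays $[j,t]$, where $t$ is at least the present height of row $j$. If that height never passes $t$, then (2) forces $\eta_n=\lambda_j$. So we can safely wait for more agreement, and for $[j,t+1]$ to appear, before raising the row. Repeating this keeps $\eta_n$ equal to $\lambda_j$ even if the height becomes infinite. Not every row can wait for $\eta$. We arrange that the rows which do not wait have infinite height.

The strategies are binary strings $\alpha$, and $\alpha$ watches $\eta^{|\alpha|}$. A string $\beta$ is *left of* $\gamma$ if, for some $\rho$, the string $\beta$ extends $\rho0$ and $\gamma$ extends $\rho1$. This relation is transitive.

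Stage $s$ determines a string $\delta_s$ of length $s$. Let $\ell(\alpha,s)$ be the number of stages $s'<s$ such that $\delta_{s'}$ is left of $\alpha1$. Each row has an *address*, a binary string that may later be shortened. The row is *$\alpha$-guarded* while its address is left of $\alpha1$, that is, while the address is left of $\alpha$ or extends $\alpha0$.

The *state* of $\alpha$ consists of a finite set of *links* $(n,j)$ and a finite set of *free* numbers $n$. Both are initially empty. With $\eta=\eta^{|\alpha|}$ and $\ell=\ell(\alpha,s)$, a state is *good at stage $s$* if the following hold.

- **(G1)** For each link $(n,j)$, row $j$ exists and is $\alpha$-guarded, and
$$[j,\ell+1]\in\eta_{n,s},\qquad \eta_{n,\ell}\subseteq\lambda_{j,s},\qquad \lambda_{j,\ell}\subseteq\eta_{n,s}.$$
- **(G2)** For each free $n$, there is an existing row $i$, not $\alpha$-guarded, with $[i,\ell+1]\in\eta_{n,s}$.
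- **(G3)** Each $n\le\ell$ is free or is linked to a row. Each $\alpha$-guarded row $j\le\ell$ has a number linked to it.

**Definition of stage $s$**

1. Start with the empty string $\alpha$ and repeat the following while $|\alpha|<s$. If the state of $\alpha$ has an extension that is good at stage $s$ and mentions only numbers up to $s$, adopt the first such extension and pass to $\alpha0$. Otherwise pass to $\alpha1$. Let $\delta_s$ be the string reached.
2. Empty the state of every $\alpha$ such that $\delta_s$ is left of $\alpha$. If $\delta_s$ is left of the address of a row, shorten that address to its longest common prefix with $\delta_s$.
3. Add one to the height of every row whose address is a prefix of $\delta_s$.
4. For each prefix $\gamma$ of $\delta_s$ and each $a\le s$, create a row with address $\gamma$ and label $a$.

**End of stage $s$**

Every label occurs on a row with the empty address. Such rows have infinite height, which proves (a).

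**Claim 3** *A row that is $\alpha$-guarded at the start of stage $s$ then has height at most $\ell(\alpha,s)$.*

PROOF. Its earlier addresses extend its present one, so they too were left of $\alpha1$. It was therefore raised only at stages counted by $\ell(\alpha,s)$. □

Now fix a computable numbering $\eta=\eta^e$ of $\mathcal L$. Let $\alpha$ be the leftmost string of length $e$ that is a prefix of infinitely many $\delta_s$. Let $s_0$ be least such that no $\delta_s$ with $s\ge s_0$ is left of $\alpha$. The state of $\alpha$ is empty at the start of stage $s_0$ and only grows afterwards. From now on, links and free numbers are those of $\alpha$ from stage $s_0$ onward.

**Claim 4** *From the start of stage $s_0$, whether an existing row is $\alpha$-guarded never changes.*

PROOF. Shortening an address cannot make a row guarded. Suppose that the address $\gamma$ of a guarded row is shortened at a stage $s\ge s_0$. Then $\delta_s$ is left of $\gamma$ but not left of $\alpha$. So $\gamma$ is not left of $\alpha$, and hence extends $\alpha0$. The string $\delta_s$ can branch to the left of $\gamma$ only after $\alpha0$. Thus the new address also extends $\alpha0$. □

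We may therefore speak simply of guarded and unguarded rows.

**Claim 5** *Infinitely many $\delta_s$ extend $\alpha0$.*

PROOF. Suppose not. Then $\ell(\alpha,s)$ has a final value $\ell$, and $\alpha$ has a final state. By Claim 3, $h(j)\le\ell$ for every guarded row $j$.

Call a state *truthful* if every link $(n,j)$ has $j$ guarded and $\eta_n=\lambda_j$, and every free $n$ has $\eta_n=\lambda_k$ for some unguarded $k$. We show that the final state is truthful. If it is nonempty, then it was good at the last stage $s$ at which $\delta_s$ extended $\alpha0$. At that stage $s\ge s_0$ and $\ell(\alpha,s)=\ell-1$.

For a link $(n,j)$, we therefore have $j$ guarded and $[j,\ell]\in\eta_n$. Since $\eta_n\in\mathcal L$ and $h(j)\le\ell$, property (2) gives $\eta_n=\lambda_j$.

For a free $n$, we have $[i,\ell]\in\eta_n$ with $i$ unguarded. Write $\eta_n=\lambda_k$. By (2), either $k=i$ or $h(k)>\ell$. In both cases $k$ is unguarded.

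Since $\eta$ and $\lambda$ have the same range, the final state extends to a finite truthful state satisfying (G3). As $\ell$ is fixed, that extension is good at all sufficiently late stages. At every sufficiently late visit to $\alpha$, the construction therefore passes to $\alpha0$, a contradiction. □

**Claim 6** *Every unguarded row has infinite height. Every row created with address $\alpha0$ from stage $s_0$ onward is guarded and has infinite height.*

PROOF. Let $\gamma$ be the address of an unguarded row. Either $\gamma$ is a prefix of $\alpha$, or $\gamma$ extends $\alpha1$, or $\alpha$ is left of $\gamma$. In the last two cases, $\gamma$ is shortened to a prefix of $\alpha$ by the next stage at which $\delta_s$ extends $\alpha0$. From stage $s_0$ onward, an address that is a prefix of $\alpha0$ is never shortened. By Claim 5, a row with such an address is raised infinitely often. □

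**Claim 7** *Every link $(n,j)$ satisfies $\eta_n=\lambda_j$. Every free $n$ satisfies $\eta_n=A\oplus U$ for some $A\in\mathcal A$. Every number is eventually linked or free, and every guarded row eventually occurs in a link.*

PROOF. By Claim 5, conditions (G1)–(G3) hold for arbitrarily large $\ell$. This gives the first and last assertions.

Let $n$ be free, with $\eta_n=\lambda_k$, and suppose that $h(k)$ is finite. Apply (G2) with $\ell\ge h(k)$. By (2), the unguarded row $i$ in (G2) must be $k$. This contradicts Claim 6. Hence $h(k)=\infty$ and $\eta_n=\nu_{a(k)}\oplus U$. □

**Claim 8** $\lambda\le\eta$.

PROOF. The reduction uses $\alpha$ and $s_0$ as constants. Given $j$, run the construction past $s_0$ until row $j$ exists. If the row is unguarded, wait for a new row with address $\alpha0$ and label $a(j)$, and replace $j$ by it. By Claim 6, this does not change $\lambda_j$. Now $j$ is guarded. Wait for a link $(n,j)$ and output $n$. □

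It remains to exhibit the isomorphism. For a computable numbering $\mu\ge\nu$ of $\mathcal A$, let $\mu^*$ be the join of $\lambda$ and $(\mu_n\oplus U)_{n\in N}$. This is a computable numbering of $\mathcal L$.

Clearly $\mu\le\kappa$ implies $\mu^*\le\kappa^*$. Conversely, suppose $\mu^*\le\kappa^*$, where $\mu,\kappa\ge\nu$. Taking left components of the languages reduces $\mu$ to the join of $\nu$ and $\kappa$, and hence to $\kappa$. So $\mu\mapsto\mu^*$ induces an order embedding of the filter into $R(\mathcal L)$.

To see that it is onto, take $\eta$ as above and put $\mu_n=\{x\mid 2x\in\eta_n\}$. This is a computable numbering of $\mathcal A$, and $\nu\le\mu$ by Claim 8. We check that $\eta$ and $\mu^*$ are equivalent. Given $n$, wait until it is free or linked.

- If $n$ is free, then $\eta_n=\mu_n\oplus U$.
- If $n$ is linked to $j$, then $\eta_n=\lambda_j$. Also $\mu_n\oplus U=\lambda_{j'}$ for any row $j'$ with the empty address and label $a(j)$.

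Together with $\lambda\le\eta$, these equations give reductions in both directions. ∎

### 5.2 Consequences for Identification

The criterion $\mathbf{TxtBex}$ [13] is defined like $\mathbf{TxtEx}$, except that the machine also receives an upper bound on the least grammar for the language. It is known that $\mathcal E\notin\mathbf{TxtBex}$ [13].

**Corollary 1** *There are an r.e. set $U$ and a family $\mathcal L\in\mathbf{Uniq}[\emptyset]$ containing $A\oplus U$ for every r.e. set $A$. No learner, computable or not, identifies $\mathcal L$, even behaviourally correctly. Moreover, $\mathcal L\notin\mathbf{TxtBex}$.*

PROOF. Apply Theorem 3 with $\nu_i=W_i$. Every computable numbering reduces to $\nu$, so the filter has one element.

Every finite subset of $N\oplus U$ lies in $A\oplus U$ for some finite $A$. Thus $N\oplus U$ has no tell-tale, and Lemma 1(d) applies.

Finally, a text and a grammar bound for $A$ can be converted effectively into a text and a grammar bound for $A\oplus U$. A grammar for $A\oplus U$ yields one for $A$. So $\mathcal L\in\mathbf{TxtBex}$ would imply $\mathcal E\in\mathbf{TxtBex}$. ∎

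**Corollary 2** *Every Rogers semilattice is isomorphic to that of a family which no learner, computable or not, identifies behaviourally correctly.*

PROOF. Given a computable family $\mathcal A$, take $\mathcal L$ from Corollary 1 and form
$$\{\{0\}\oplus A\mid A\in\mathcal A\}\ \cup\ \{\{1\}\oplus L\mid L\in\mathcal L\}.$$
Every computable numbering of this family splits recursively into its two parts. Its Rogers semilattice is therefore $R(\mathcal A)\times R(\mathcal L)\cong R(\mathcal A)$. The member $\{1\}\oplus(N\oplus U)$ has no tell-tale. ∎

Theorem 3 also transfers results about Rogers semilattices to their principal filters. For example, Selivanov [20] proved that a Rogers semilattice with more than one element is not a lattice. It follows that above every degree other than a greatest one there are two degrees with no infimum.

## 6 The Choice of Oracle

One might hope to replace $G$ by a familiar oracle, or by the collection of all r.e. oracles. This is impossible.

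**Theorem 4** *There is a computable family $\mathcal L\notin\mathbf{TxtEx}$ such that $\mathcal L\in\mathbf{Lim}[X]$ whenever $X\le_T K$ or $K\le_T X$.*

PROOF. *Block* $c$ is the set $\{\langle c,x\rangle\mid x\in N\}$, and its *rank* is $\pi_1(c)$. Each block will contain one infinite member of $\mathcal L$ and at most one finite member.

The finite members are governed by a partial $K$-recursive function $t$. We construct it with oracle $K$, in the manner of [19]. Let $\zeta^e$ be the $e$-th $K$-numbering. The following processes are dovetailed, and each successful test is performed in a single step with the action that follows it.

**Definition of $t$**

*Watcher $e$* performs rounds $m=0,1,2,\ldots$, as follows.

1. Wait for an element of $\zeta^e_m$. Call its block $c$ the block of $m$. If the rank of $c$ is less than $e$, go to Step 3.
2. Wait until $t(c)$ is defined or $\zeta^e_m$ has shown at least $m$ elements. If $t(c)$ is still undefined, *mark* $m$.
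3. Wait until $\zeta^e_n$ has shown at least $m$ elements for every $n$ marked by this watcher.

*Diagonalizer $i$* waits for a block $c$ of rank $i$ with the following two properties.

- $\varphi_i^K(c)$ has converged, say to $v$.
- For all $e\le i$ and all $n$ with block $c$ marked by watcher $e$, the set $\zeta^e_n$ has shown more than $v+3$ elements.

It then defines $t(c)=v+1$ and stops.

**End of definition of $t$**

**Claim 9** *No total $K$-recursive function bounds $t$ on its domain.*

PROOF. Let $\varphi_i^K$ be total. It suffices to show that diagonalizer $i$ acts. A watcher that completes only finitely many rounds marks only finitely many numbers. Choose a block $c$ of rank $i$ in which no such watcher $e\le i$ marks anything, and let $v=\varphi_i^K(c)$. Once the other watchers $e\le i$ have completed round $v+4$, every set they have marked, or later mark, has shown at least $v+4$ elements. So $c$ eventually meets the requirements permanently. □

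The graph of $t$ is $\Sigma^0_2$. Write $t(c)=u\iff(\exists w)(\forall s)\,Q(c,u,w,s)$ with $Q$ recursive. If $t(c)=u$, let $w$ be the least witness, and let $b$ be least such that each $w'<w$ fails at some $s\le b$. Put $P_c=\{\langle u,w,b\rangle\}$. If $t(c)$ is undefined, put $P_c=\emptyset$. The sets $P_c$ are uniformly co-r.e.

Let $\mathcal L$ consist of all the sets
$$A_c=\{\langle c,x\rangle\mid x\notin P_c\},$$
together with, whenever $t(c)$ is defined, the set
$$F_c=\{\langle c,x\rangle\mid x\le t(c)\ \text{ or }\ x\in P_c\}.$$
Note that $F_c\not\subseteq A_c$ and that $F_c$ has at most $t(c)+2$ elements.

The family is computable. At position $\langle c,z\rangle$, enumerate $\langle c,z\rangle$ and all $\langle c,x\rangle\in A_c$ with $x\le\pi_1(z)$. If $z$ turns out not to belong to $P_c$, enumerate all of $A_c$. The result is $F_c$ if $z\in P_c$, and $A_c$ otherwise.

**Claim 10** $\mathcal L\notin\mathbf{TxtEx}$.

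PROOF. Suppose that $\mathbf M$ identifies $\mathcal L$. Given $c$, use $K$ to find a stabilizing sequence $\sigma$ for $\mathbf M$ on $A_c$. Let $b$ bound all $x$ with $\langle c,x\rangle\in\operatorname{content}(\sigma)$. Ask $K$ whether $\mathbf M$ changes its output on some extension of $\sigma$ with content in block $c$.

If it does, then $A_c$ is not the whole block. So $t(c)$ is defined, and we compute and output it.

If it does not, output $b$. In this case $t(c)\ge b$ is impossible, for then $\sigma$ would begin a text for $F_c$ on which $\mathbf M$ converges to a grammar for $A_c$.

We have obtained a total $K$-recursive bound on $t$, contrary to Claim 9. □

Give $A_c$ the name $2c$ and $F_c$ the name $2c+1$. Let $\mu$ be an $X$-numbering of $\mathcal L$. We show that $X'$ computes the name of $\mu_n$.

*Case 1: $K\le_T X$.* Find the block $c$ containing $\mu_n$. Then ask $X'$ whether $\mu_n$ has an element outside $A_c$.

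*Case 2: $X\le_T K$.* Then $\mu=\zeta^e$ for some $e$. If watcher $e$ marks $n$, with block $c$, then $\mu_n=A_c$. Indeed, either $t(c)$ stays undefined, or it is defined at a time when $\mu_n$ is already too large to be $F_c$.

Consequently every wait in Step 3 ends. The waits in Step 1 end because members of $\mathcal L$ are nonempty. Those in Step 2 end because $\mu_m$ is infinite if $t(c)$ is never defined. So watcher $e$ completes every round.

Given $n$, use $K$ to find its block $c$. If the rank of $c$ is less than $e$, a finite table tells us whether $t(c)$ is defined, since each diagonalizer acts at most once. If it is undefined, then $\mu_n=A_c$. If the rank is at least $e$, run the construction through round $n$ of watcher $e$. We learn either that $n$ is marked, so that $\mu_n=A_c$, or that $t(c)$ is defined.

Whenever $t(c)$ is known to be defined, wait until $\mu_n$ shows an element outside $A_c$ or more than $t(c)+2$ elements. This decides between $F_c$ and $A_c$. The whole procedure is recursive in $K$, and hence in $X'$. ∎

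Strong oracles detect a different familiar property, Angluin's tell-tale condition.

**Proposition 1** *Let $\nu$ be a computable numbering of $\mathcal L$, and suppose that $X$ decides the relations $x\in\nu_i$ and $\nu_i\subseteq\nu_j$. Then $\mathcal L\in\mathbf{Lim}[X]$ if and only if every member of $\mathcal L$ has a tell-tale in $\mathcal L$.*

PROOF. Suppose that tell-tales exist, and let $\mu$ be an $X$-numbering of $\mathcal L$. Given $n$, the oracle $X'$ can find $i$ and a tell-tale $D$ for $\nu_i$ with $D\subseteq\mu_n\subseteq\nu_i$. Then $\mu_n=\nu_i$. The least $\nu$-index of this language can now be computed, and serves as its name.

Suppose that $L\in\mathcal L$ has no tell-tale. For each finite $D\subseteq L$, the oracle $X$ can find $j$ with $D\subseteq\nu_j\subset L$. Let $\mu_n$ begin by following one such $\nu_j$. Whenever $W_n^X$ gains an element, say at stage $s$, switch to a $\nu_j\subset L$ containing everything enumerated so far and $\{x\in L\mid x\le s\}$.

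Each $\mu_n$ belongs to $\mathcal L$, and $\mu_n=L$ exactly when $W_n^X$ is infinite. An $X'$-recursive reduction of the join of $\mu$ and $\nu$ to $\nu$ would let $X'$ decide whether $W_n^X$ is infinite. This is impossible. ∎

The hypothesis always holds when $\emptyset''\le_T X$. It holds with $X=\emptyset$ for indexed families with decidable inclusion, such as effective lists of regular languages given by automata. For these families, tell-tales suffice for identification [2]. So for them Stephan's question has a positive answer as originally posed.

## 7 Summary

Restrict all classes to computable families. Let $\mathbf{Esd}$ denote the effectively subdiscrete families, so that $\mathbf{Esd}=\mathbf{TxtEx}$ by [14]. Let $\mathbf{Tell}$ denote the families in which every member has a tell-tale. We have shown that
$$\mathbf{TxtFin}=\mathbf{Uniq}[G]=\bigcap_X\mathbf{Uniq}[X],$$
$$\mathbf{Esd}=\mathbf{TxtEx}=\mathbf{Lim}[G]=\bigcap_X\mathbf{Lim}[X]\ \subset\bigcap_{X\le_TK\text{ or }K\le_TX}\mathbf{Lim}[X]\ \subseteq\ \mathbf{Lim}[\emptyset'']=\mathbf{Tell},$$
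$$\mathbf{Uniq}[\emptyset]\not\subseteq\mathbf{Tell}.$$
The last statement is a special case of the closure of Rogers semilattices under principal filters.
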